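# Policy Distance: Optimal Noise for Private SQL with Reassignable Foreign Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncation is well understood when a neighboring database is formed by deleting an entity together with everything it owns. The error then depends on actual key frequencies instead of declared bounds. The label policies of DP4SQL also allow records to survive and change owners. We ask how far apart such a policy places two ordinary databases, since this distance limits every mechanism.

For every acyclic schema and well-formed policy with loose declared bounds, we determine the distance up to a constant factor on a natural class of sparse databases. It is a closed formula in the per-table Hamming distances, and it can grow like their square root. We derive a polynomial-time mechanism for join queries and matching lower bounds for counts. When each declared bound is constant or absent, the optimal error of a count is of order $1/\epsilon$, $1/\epsilon^2$, or $n$, and the ownership graph decides which. Finally, two policies that separately allow error independent of $n$ can jointly force error $n^{1-\Theta(\epsilon)}$.

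## 1 Introduction

Differentially private SQL systems must bound how many records one entity can own. A declared bound has to hold for every possible database, so it is usually far larger than what occurs in the data. Truncation removes this waste [2, 3]. It is private on all databases and accurate on those whose key frequencies are small.

Cascio et al. [1] recently introduced DP4SQL, in which an administrator labels each relation separately. Records labeled DEL disappear with their owner. Records labeled REP remain, and their private columns, including foreign keys, may be rewritten. DP4SQL calibrates noise to declared bounds, and its authors mention truncation as future work. What can any mechanism achieve under these policies?

Our running example is a shop. Customers are the entities and are labeled DEL. Orders are labeled REP and have a private customer key with declared bound $M$. Each order has items and reviews. Reviews are labeled REP, and their order key has declared bound $m$. The analyst counts negative reviews. On data with constant key frequencies, our results give the following optimal errors, up to constant factors and capped at the table size $n$.

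| Label of Item | Order key of Review | Optimal error |
|---|---|---|
| DEL | public | $1/\epsilon$ |
| DEL | private | $\min\{Mm/\epsilon,\ m/\epsilon^2\}$ |
| REP | public | $M/\epsilon$ |
| REP | private | $Mm/\epsilon$ |

In the last two rows, no mechanism improves on Laplace noise calibrated to the declared bounds of the private keys. In the second row, the error can be quadratic in $1/\epsilon$. The answer also depends on the label of Item, a table that the query never reads.

The contributions of this paper are the following:

- We give a formula for the distance that a policy induces between sparse databases (Theorem 5.4). Up to a constant factor in $\epsilon$, it characterizes the private mechanisms on these databases for every task.
- We give a polynomial-time truncation mechanism for every policy (Theorem 6.1). For counts, it is optimal even against mechanisms tailored to the true foreign key values (Theorem 6.2).
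- We show that the optimal error under two policies is not bounded by any function of the two separate errors (Theorem 7.1).

## 2 Related Work

PrivateSQL [2] defines neighbors by cascading deletion. In that model, R2T [3] and the shifted inverse mechanism [4] achieve nearly instance-optimal error. Recent work adds sampling [5] and personalized budgets [6]. Node privacy has a parallel theory [7, 8, 9]. In these models a surviving record never changes its owner. The all-DEL case of our mechanism is essentially theirs, and the new cases are those with reassignable keys.

Kifer and Machanavajjhala [10] and Blowfish [11] study neighbors that respect public information. Chatzikokolakis et al. [12] treat privacy with respect to a general metric. We know of no earlier computation of the metric induced by a label policy, or of lower bounds for arbitrary mechanisms under reassignable keys.

We borrow several tools. Our linear program modifies the packing programs of [7, 3]. We combine it with smooth sensitivity [13], using an estimate of the distance to a promised class as Blocki et al. [8] do. The lower bounds use packing arguments [14], and we use the extension theorem of Borgs et al. [15].

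## 3 Notation and Background

**Relations and records.** Foreign keys, called *keys* below, are non-null and acyclic. The records that a record references are its *parents*. A record *owns* itself and every record that transitively references it. The records that own $r$ are its *ancestors*. We use the same terms for relations.

We assume that the distinguished entity relation $R^\star$ owns every relation. Other relations never change, so keys into them are treated as ordinary attributes. Domains are countable, and unused primary keys are always available.

The *name* of a record is its relation and primary key. Let $h_R(D,D')$ count the names in $R$ that occur in only one database or have different contents in the two. We write $X\subseteq D$ when all records of $X$ occur unchanged in $D$.

**Frequency bounds.** Each key $f$ has a declared bound $m_f\in\mathbb N\cup\{\infty\}$, called `mmf` in [1]. Every database satisfies these bounds and referential integrity. Ordinary attributes have no frequency bounds. A database is *$s$-sparse* if every key has maximum frequency at most $s$.

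### 3.1 Policies and Neighbors

A policy labels each relation DEL or $\mathrm{REP}^{\mathcal A}$, where $\mathcal A$ excludes the primary key. The label PUB is $\mathrm{REP}^{\emptyset}$. An attribute is *private* if its relation is DEL or it belongs to $\mathcal A$. As in [1], a policy is *well-formed* if every key into a DEL relation is private. All our policies are well-formed.

**Definition 3.1 (Move).** Let $e$ be an entity of $D$. We write $D\to_e D'$ if the database $D'$ results from deleting all DEL records that $e$ owns in $D$ and rewriting any private cells of the other records it owns in $D$. The distance $\operatorname{dist}(D,D')$ is the least number of moves, each taken in either direction, that connect $D$ to $D'$.

This is Definition 5.1 of [1], with owned records allowed to keep their values. Appendix A.3 treats the stricter reading. A mechanism is $\epsilon$-DP exactly when, for all $D,D'$ and output sets $O$,
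$$\Pr[\mathcal M(D)\in O]\le e^{\epsilon\operatorname{dist}(D,D')}\Pr[\mathcal M(D')\in O].\tag{1}$$
Pairs at infinite distance are unconstrained. Moves preserve the *public view*, which consists of the names and public cells of all non-DEL records.

**Fact 3.2 (Extension [15, Proposition 2.1]).** A mechanism that satisfies (1) on a subset of a metric space agrees on that subset with a mechanism that satisfies (1) everywhere with $2\epsilon$ in place of $\epsilon$.

We apply this fact separately to each connected component.

### 3.2 Standing Assumptions

Fix an integer $d\ge2$, the frequency expected in real data. Except in Section 7, fix a public view whose public keys have frequency at most $d$. We assume $0<\epsilon\le1$ and $m_f\ge20d$ for every private key.

Hidden constants depend only on the schema, $d$, and the query size. They do **not** depend on the bounds $m_f$, on $\epsilon$, or on the scale $n$, which we assume exceeds a constant.

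## 4 Motivation

Consider the shop with private review keys and $M=\infty$.

**Ferries.** Suppose Item is REP. A backward move creates a new customer who owns every order. A forward move deletes that customer, returns the orders, and rewrites all review scores. Two ordinary databases with opposite scores are therefore at distance 2. Truncating the intermediate database cannot help, because (1) constrains the endpoints directly. We call this pair of moves a *ferry*.

**Pins.** Now suppose Item is DEL. A backward move cannot give the new customer an order that already has an item, since the corresponding forward move would delete that item. The item pins the order in place.

**Reuse.** Pins can be removed. In $O(t)$ moves we can strip $t$ orders of their items. A ferry that uses these orders can hold about $tm$ reviews, and it can make $t$ trips before we restore the items. Thus $O(t)$ moves change about $t^2m$ reviews. Taking $t=1/\epsilon$ explains the quadratic entry in Section 1.

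The next section shows that these three effects determine the distance in every schema.

## 5 The Policy Distance

### 5.1 Pinned Relations and Routes

**Definition 5.1 (Pinned and Free).** A relation is *free* if it owns no DEL relation. It is *pinned* if it is not free, not DEL, and not $R^\star$. Records inherit these terms from their relations.

**Definition 5.2 (Tame Database).** A database is *tame* if

1. it is $d$-sparse,
2. every table has between $n$ and $dn$ records, and
3. every pinned record owns a DEL record.

In the shop, condition 3 says that every order has an item. It is vacuous when no relation is pinned. Tameness is used only for accuracy. The *optimal error* of a query is the least worst-case expected absolute error on tame databases, among mechanisms that are $\epsilon$-DP on all databases.

**Definition 5.3 (Route).** A *path* is a sequence $p=(R_0,f_1,R_1,\dots,f_k,R_k)$ in which $R_0=R^\star$ and $f_i$ is a key from $R_i$ to $R_{i-1}$. Let $j$ be the last index for which $R_j$ is pinned, or $0$ if there is none. Put
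$$a(p)=\prod_{f_i\text{ private}}m_{f_i},\qquad b(p)=\prod_{f_i\text{ private},\ i>j}m_{f_i}.$$
The path is a *route for $R$* if $k=0$, or if $f_k$ is private and $R_k$ is a free relation that owns $R$. For $t\ge1$, define
$$\lambda_R(t)=\max_{p\text{ a route for }R}\min\{a(p),\,t\,b(p)\},\qquad g_R(t)=t\,\lambda_R(t).$$

Informally, $\lambda_R(t)$ is the load of the best ferry that $t$ moves can prepare. A relation that is not free has only the empty route, so its $\lambda_R$ is 1. For all $c\ge1$,
$$1\le\lambda_R(t)\le\lambda_R(ct)\le c\,\lambda_R(t).\tag{2}$$

### 5.2 The Distance Formula

Let $\rho(D,D')$ be the least $t\ge1$ such that $h_R(D,D')\le g_R(t)$ for every $R$. Explicitly,
$$\rho(D,D')=\max\left\{1,\ \max_R\ \min_{p\text{ a route for }R}\ \max\left\{\frac{h_R}{a(p)},\sqrt{\frac{h_R}{b(p)}}\right\}\right\}.$$

**Theorem 5.4 (Policy Distance).** There is a constant $C\ge1$ such that all distinct tame databases with the same public view satisfy
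$$\rho(D,D')/C\ \le\ \operatorname{dist}(D,D')\ \le\ C\rho(D,D').$$

The connecting moves may pass through arbitrary databases. All proofs are in Appendix A. Combining the theorem with (1) and Fact 3.2 immediately gives the following.

**Corollary 5.5 (All Mechanisms).** Every $\epsilon$-DP mechanism has privacy loss at most $C\epsilon\rho$ between tame databases. Conversely, every mechanism on tame databases with privacy loss at most $\epsilon\rho/(2C)$ extends to an $\epsilon$-DP mechanism.

## 6 Optimal Noise

### 6.1 Queries

A *local query* has the form $Q(D)=\sum_J\psi(J)$. Here $J$ ranges over sets of at most $\ell=O(1)$ records of $D$ that are connected by references. The weight $\psi(J)\in[0,1]$ is an efficiently computable function of those records.

After scaling, this includes counts and bounded nonnegative sums over selections, key joins, and self-joins on keys. A join of two keys into the same relation is covered by adding the shared parent to $J$. Let $\lambda_Q$ and $g_Q$ be the maxima of $\lambda_R$ and $g_R$ over the relations that $Q$ reads.

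### 6.2 The Mechanism

One move may change the owners of many records that have lost their pins. We therefore require each join result to carry evidence that its ancestors are pinned.

A *completion* of $J$ consists of the ancestors of $J$, one chosen DEL record owned by each pinned ancestor, and the ancestors of the chosen records. Introduce a variable $y_{J,X}\ge0$ for each $J$ with $\psi(J)>0$ and each completion $X\subseteq D$ of $J$. For a large enough constant $\tau\ge1$, let
$$F_Q(D)=\max\Big\{\sum_{J,X}y_{J,X}\ :\ \sum_Xy_{J,X}\le\psi(J)\ \ \forall J,\quad\sum_{J,\ X\ni r}y_{J,X}\le\tau\ \ \forall r\in D\Big\}.$$

Let $\Pi$ be the local query that counts pinned records. Its value is public. The quantity
$$\varphi(D)=\big(\Pi(D)-F_\Pi(D)\big)/\tau$$
measures how many pins are missing. With $t=6/\epsilon$ and a large enough constant $K$, the mechanism releases
$$F_Q(D)+Kt\,\lambda_Q\big(t+\varphi(D)\big)\cdot\eta,$$
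where $\eta$ has density proportional to $1/(1+z^4)$. If $g_Q(1/\epsilon)>n$, it releases 0 instead.

**Theorem 6.1 (Privacy and Accuracy).** For every local query, the mechanism is $\epsilon$-DP and runs in polynomial time. Its expected error on tame databases is $O(\min\{n,g_Q(1/\epsilon)\})$.

### 6.3 Optimality

A *count on $R$* is the number of records of $R$ in which a given private binary attribute equals 1.

**Theorem 6.2 (Optimal Error).** Suppose a tame database exists. For $q\ge1$ counts on distinct attributes of $R$, the optimal error, averaged over the counts, is
$$\Theta\big(\min\{n,\ g_R(q/\epsilon)\}\big),$$
with constants independent of $q$. The lower bound holds even if accuracy is required only on databases that agree with one given tame database outside these attributes.

**Corollary 6.3 (Trichotomy).** Treat finite declared bounds as constants. The optimal error of a count on $R$ is

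- $\Theta(n)$ if some route for $R$ has $b(p)=\infty$;
- otherwise, $\Theta(\min\{n,1/\epsilon^2\})$ if some route for $R$ has $a(p)=\infty$;
- otherwise, $\Theta(\min\{n,1/\epsilon\})$.

The participation condition cannot be dropped. Without it, truncation gives no worst-case gain for a count on any relation of public size.

**Proposition 6.4 (Without Pins).** Let $R$ be a non-DEL relation, and let $A_R$ be the maximum of $a(p)$ over all paths ending at $R$. If condition 3 is removed from Definition 5.2, the optimal error of a count on $R$, for the worst public view, is $\Theta(\min\{n,A_R/\epsilon\})$.

Up to a constant, $A_R$ is the maximum ownership of [1, Definition 6.1], evaluated with the true frequencies of the public keys.

## 7 Enforcing Two Policies

DP4SQL lets an administrator impose several policies, and it adds the largest noise that any of them requires. This is sound for global sensitivity. No such rule holds for optimal error.

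Take the shop with $n$ orders, $M=\infty$, and bound $m=20d$ on the keys of Item and Review. All keys and review scores are private. Policy $\mathcal P_1$ labels Item DEL and Review REP. Policy $\mathcal P_2$ exchanges these two labels. On databases that are tame for both, Theorem 6.1 counts negative reviews with error $O(1/\epsilon^2)$ under $\mathcal P_1$ and $O(1/\epsilon)$ under $\mathcal P_2$.

**Theorem 7.1 (Two Policies).** There is a constant $c>0$ with the following property. Fix $\epsilon<1/6$ and let $n$ be large in terms of $\epsilon$. Among mechanisms that are $\epsilon$-DP for both policies, the optimal error on databases tame for both is $\Omega(n^{1-6\epsilon})$ and $O(n^{1-c\epsilon})$.

Each policy can ferry away the records that act as pins for the other. Alternating between them doubles the ferry in every round.

## 8 Case Study

We apply the results to two policies from [1], with loose declared bounds.

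**University.** Student is DEL, and Enrollment is REP with a private student key of bound $m$. Enrollment is free, and $g(t)=mt$. Counting failing grades requires error $\Omega(\min\{n,m/\epsilon\})$ even if every student takes a single course. For this query, the noise that DP4SQL adds is optimal up to a constant whenever a nontrivial answer is possible.

**TPC-H.** In the customer policy, Customer and Lineitem are DEL and Order is REP. Order is pinned, and no relation is free. Every local query therefore has error $O(1/\epsilon)$ on tame data, even with no declared bounds. Making the size of Lineitem public turns Order into a free relation. A count on Order then requires error $\Omega(\min\{n,M/\epsilon\})$, where $M$ bounds the orders per customer.

## 9 Conclusion and Future Work

Routes in the ownership graph determine the distance between tame databases, and with it the value of truncation. Our bounds are tight in $n$, $\epsilon$, and the declared frequencies. We have not optimized their polynomial dependence on $d$, and the mechanism takes $d$ as an input. Adapting to skewed data, handling declared bounds without slack, and classifying all combinations of policies remain open.

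## Appendix A: Proofs

### A.1 Supporting Lemmas

A subset $X$ of a database is *closed* if it contains the parents of its records and each of its pinned records owns a DEL record in $X$. Ownership within $X$ is the same in every database containing $X$. We use three observations.

**(O1)** A completion of $J$ is closed. Its free records are ancestors of $J$, since no ancestor of a DEL record is free.

**(O2)** In a tame database, every $J$ has a completion. If we choose one for each connected $J$ of size at most $\ell$, each record lies in $O(1)$ of them. Indeed, a completion stays within $O(1)$ steps of $J$ in the undirected reference graph, which has bounded degree.

**(O3)** If $D\to_eD'$ and $x$ is a DEL record of $D'$, then the ancestors of $x$ in $D'$ are unchanged and are not owned by $e$ in $D$. Indeed, $x$ survived, so $e$ owns none of its ancestors in $D$. These are unchanged, so they are also its ancestors in $D'$.

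**Lemma A.1 (Hitting Set).** Let $D\to_eD'$, where $e$ owns at most $N$ pinned records in $D$ and $N\ge1$. Let $Z$ be the names of the free records that, in $D$, have a private key pointing to a record owned by $e$.

(a) A closed set contained in exactly one of $D,D'$ includes a name from $\{e\}\cup Z$.

(b) For each $R$, the set $Z$ has $O(\lambda_R(N))$ names in relations that own $R$.

*Proof.* (a) Let $X$ be such a set. The databases differ at some name $r_0$ of $X$, so $D$ has a chain of references $r_0,r_1,\dots,r_k=e$. If all these names occur in $X$, we are done.

Otherwise, some $r_i$ occurs in $X$ while $r_{i+1}$ does not. Since $X$ contains all parents, its version of $r_i$ differs from the version in $D$ at the key leading to $r_{i+1}$. Hence $X\subseteq D'$, and this key is private. By (O3), $r_i$ owns no DEL record in $D'$. So it is not DEL, and since $X$ is closed it is not pinned. It is not in $R^\star$, which has no keys. It is therefore free and lies in $Z$.

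(b) Each such name is reached from $e$ along one of the $O(1)$ routes $p$ for $R$. Along $p$, a private key $f$ multiplies the number of reached records by at most $m_f$. A public key multiplies it by at most $d$. This number is 1 at level 0 and at most $N$ at level $j$. The final number is thus at most $d^k\min\{a(p),Nb(p)\}$. ∎

Call a database *roomy* if it is $5d$-sparse and every table has at least $n/2$ records.

**Lemma A.2 (One Record at a Time).** Roomy databases with the same public view satisfy $\operatorname{dist}(H,H')\le4\sum_Rh_R(H,H')$.

*Proof.* Use the following *edit sequence*. Insert the records named only in $H'$, parents first. Then update the common records. Finally, delete the records named only in $H$, children first. Referential integrity holds throughout. Each frequency is at most the sum of its values in $H$ and $H'$, and no table falls below the smaller of its two sizes. It therefore suffices to connect, in four moves, two $10d$-sparse databases $G,G'$ that differ at one name $r$ and have tables of size at least $n/2$.

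From each of $G,G'$ that contains $r$, choose an entity that owns $r$. Let $S$ be the set of chosen entities. Every other record is owned by $S$ in both databases or in neither. This is because a chain avoiding $r$ exists in both, and a chain reaching $r$ reaches it in both. Let $W$ consist of $r$ and these owned records, so $|W|=O(1)$.

Form $G^-$ from $G$ by deleting the DEL records in $W$ and redirecting the dangling keys to distinct surviving records. These keys are private by well-formedness, and they belong to records in $W$.

Starting from $G$ or $G'$, move at each member of $S$ that is present. In each move, give every surviving owned record its version in $G^-$. A record outside $W$ keeps all its ancestors and is never affected. A record of $W$ not owned by the first entity also keeps its ancestors during the first move, so the second entity still owns it. Both sequences therefore end at $G^-$.

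Rewritten keys point to names of $G^-$, which are present throughout. All frequencies stay at most $10d+2\le20d$. ∎

For a path $p$, put $\mu_i=\lfloor m_{f_i}/2\rfloor$ if $f_i$ is private, and $\mu_i=1$ otherwise. Both ends of a public key are non-DEL relations.

**Lemma A.3 (Ferry).** Let $p$ be a path with $k\ge1$, $f_k$ private, and $R_k$ not DEL. Let $w_0=1$, and let $w_i\le\min\{n/2,\mu_iw_{i-1}\}$ be positive integers. Let $G$ be roomy. At each non-DEL level $i$, let $V_i$ be a set of $w_i$ records of $R_i$ (at most $w_k$ records if $i=k$). Assume that

- no record of any $V_i$ owns a DEL record in $G$, and
- each public key $f_i$ maps $V_i$ into $V_{i-1}$.

If a roomy $G'$ results from rewriting private cells of records that $V_k$ owns in $G$, then $\operatorname{dist}(G,G')\le2$.

*Proof.* Build $U$ from $G$ as follows. At each DEL level $i$, insert copies of $w_i$ distinct records of $G$ under fresh names, and call this set $V_i$. Then, for each private $f_i$, redirect that key in $V_i$ into $V_{i-1}$, with at most $\mu_i$ records per target. Public keys are unchanged. A private key $f$ has frequency at most $5d+5d+m_f/2\le m_f$. So $U$ is a valid database.

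Let $V_0=\{e\}$. In $U$, the entity $e$ owns every $V_i$. It also owns everything that $V_k$ owned in $G$, since no key of a relation strictly below $R_k$ has changed.

A DEL record of $G$ has no ancestor in any $V_i$. Its ancestors are therefore unchanged in $U$ and exclude $e$. Thus the DEL records that $e$ owns in $U$ are exactly the copies. It follows that $U\to_eG$ and $U\to_eG'$. ∎

**Lemma A.4 (Bulk Update).** Let $H,H'$ be $2d$-sparse, with the same public view and table sizes in $[n,2dn]$. Suppose they differ only in a set $Y$ of records of one free relation $R$. If $|Y|\le g_R(t)$ for an integer $t\ge1$, then $\operatorname{dist}(H,H')=O(t)$.

*Proof.* Let $\gamma>0$ be a small constant. If $t\ge\gamma n$ or $\lambda_R(t)=1$, apply Lemma A.2. Otherwise, let $p$ be a nonempty route attaining $\lambda_R(t)$, with $j$ as in Definition 5.3.

*Choosing the ferry.* Each record of $R_k$ determines a chain in $H$ along $p$. At most $(2d)^k$ chains end at any entity. Choose $L=\lfloor n/(2d)^k\rfloor\le n/2$ chains with distinct entities. They are disjoint, because chains that meet have the same end. Set $w_0=1$ and
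$$w_i=\min\{L,\mu_iw_{i-1},t\}\quad(1\le i\le j),\qquad w_i=\min\{L,\mu_iw_{i-1}\}\quad(i>j).$$
Then
$$w_k=\min\Big\{L,\ \prod_i\mu_i,\ t\prod_{i>j}\mu_i\Big\}=\Omega(\min\{n,\lambda_R(t)\}).$$
At each non-DEL level $i<k$, take $V_i$ from the first $w_i$ chains. If $f_i$ is public, then $w_i=w_{i-1}$, so $f_i$ maps $V_i$ into $V_{i-1}$.

*Removing the pins.* Let $P$ be the union of these sets over $i\le j$. It owns $O(t)$ records. Delete the DEL records among them, and redirect the dangling keys to distinct survivors. For small $\gamma$, this is possible and leaves at least $n/2$ records in each table.

The result $B$ is $(2d+1)$-sparse and differs from $H$ in $O(t)$ records. A surviving DEL record had no ancestor owned by $P$, so its ancestors are unchanged. Hence $P$ owns no DEL record in $B$. The non-DEL levels after $j$ are free, so they own none either.

*Making the trips.* Discard from $Y$ the $O(t)$ records whose version in $H'$ has a deleted parent. Give the others their versions in $H'$, in batches of at most $w_k$. Every resulting database is $(4d+1)$-sparse, hence roomy. Since $R$ is free, the ancestors of DEL records never change.

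For each batch, let $V_k$ contain a current ancestor in $R_k$ of each batch member. By Lemma A.3, the batch costs two moves. Since $|Y|\le\min\{2dn,t\lambda_R(t)\}$, there are $O(t)$ batches.

The final database differs from $H'$ in $O(t)$ records. Lemma A.2 connects it to $H'$, and connects $H$ to $B$, in $O(t)$ moves. ∎

### A.2 Main Theorems

**Proof of Theorem 5.4.**

*Upper bound.* Let $t=\lceil\rho(D,D')\rceil$. Follow the edit sequence from $D$ to $D'$, grouping updates by relation. Its databases are $2d$-sparse, with table sizes in $[n,2dn]$. A relation that is not free needs at most $g_R(t)=t$ edits, each costing at most four moves by Lemma A.2. A free relation needs only updates, which cost $O(t)$ moves in total by Lemma A.4.

*Lower bound.* Let $D=D_0,\dots,D_t=D'$ be a sequence of moves in either direction. Let $e_i$ and $Z_i$ be the entity and the set from Lemma A.1 for the $i$th move. For each record $r$ of $D$, fix a completion $X(r)\subseteq D$ of $\{r\}$.

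Call $r$ *disturbed* if $X(r)\not\subseteq D_i$ for some $i$. For the first such $i$, Lemma A.1(a) shows that $X(r)$ includes a name from $\{e_i\}\cup Z_i$.

If $r$ is pinned, then $X(r)$ has no free record by (O1), so the name must be $e_i$. By (O2), only $O(t)$ pinned records are disturbed. An undisturbed record has the same ancestors throughout, and an entity owns $O(1)$ records in $D$. Consequently, in every $D_i$, every entity owns $O(t)$ pinned records.

Now let $r$ be a disturbed record of any relation $R$. By (O1), the name is $e_i$ or lies in a relation that owns $R$. By Lemma A.1(b) and (2), there are $O(\lambda_R(t))$ such names per move. By (O2), $R$ has $O(g_R(t))$ disturbed records.

This bounds the records of $D$ that are changed or missing in $D'$. Exchanging $D$ and $D'$ gives $h_R\le Cg_R(t)\le g_R(Ct)$ for a constant $C$. Hence $\rho\le Ct$. ∎

**Proof of Theorem 6.1.** Releasing 0 is private and has error $O(n)$ on tame databases, so assume $g_Q(1/\epsilon)\le n$. By (2), $\lambda_Q$ is then finite everywhere. Completions have constant size, so both linear programs have polynomial size.

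*Accuracy.* On a tame database, put weight $\psi(J)$ on one completion of each $J$. By (O2), this is feasible for a suitable constant $\tau$. Hence $F_Q=Q$ and $\varphi=0$. Since $\mathbb E|\eta|$ is finite, the error is $O(g_Q(6/\epsilon))=O(g_Q(1/\epsilon))$.

*Sensitivity.* Let $D^+\to_eD^-$. Take an optimal solution for either database, and set to zero the variables whose completion is not contained in the other. The result is feasible for the other database. By (O1) and Lemma A.1(a), each removed completion includes $e$, or a name of $Z$ in a relation that owns a relation read by $Q$. Each name carries weight at most $\tau$. Thus
$$|F_Q(D^+)-F_Q(D^-)|=O(\lambda_Q(N)),\tag{3}$$
where $N\ge1$ bounds the number of pinned records that $e$ owns in $D^+$.

Completions for $\Pi$ have no free records, so the same argument gives $|\varphi(D^+)-\varphi(D^-)|\le1$.

Suppose $e$ owns exactly $N'$ pinned records in $D^+$. All their completions contain $e$, so $F_\Pi(D^+)\le\Pi(D^+)-N'+\tau$. We may therefore take $N=\tau(\varphi(D)+2)$ for either $D\in\{D^+,D^-\}$. By (2), the bound (3) is at most $K\lambda_Q(t+\varphi(D))$ for a constant $K$.

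*Privacy.* Let $\sigma(D)=Kt\lambda_Q(t+\varphi(D))$. Between neighbors, the center $F_Q$ changes by at most $\sigma(D)/t$. By (2), $\ln\sigma$ changes by at most $1/t$. Up to a constant, the log density at $y$ is $-\ln\sigma-\ln(1+z^4)$, where $z=(y-F_Q)/\sigma$. Its derivative in the center has absolute value at most $3/\sigma$. Its derivative in $\ln\sigma$ lies in $[-1,3]$. Changing the center and then the scale gives privacy loss at most $6/t=\epsilon$. ∎

**Proof of Theorem 6.2.** For the upper bound, apply Theorem 6.1 to each count with budget $\epsilon/q$. None of our constants depends on the number of ordinary attributes.

For the lower bound, let $s=\max\{1,q/(16C\epsilon)\}$ and $h=\lfloor\min\{n,g_R(s)\}\rfloor\ge1$. Fix $h$ records of $R$ in the given database. For $v\in\{0,1\}^q$, let $D_v$ store $v$ in these records and zeros in the other records of $R$. The true answer is $hv$, and Theorem 5.4 gives $\operatorname{dist}(D_v,D_0)\le Cs$.

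Draw $v$ uniformly, and round the output to a nearest point $h\hat v$ with $\hat v\in\{0,1\}^q$. Let $E$ be the event that $\hat v$ and $v$ differ in more than $q/4$ positions. On input $D_0$, the number of differences is binomial with parameters $q$ and $1/2$. There we have $\Pr[E]\ge1/2$ and, by Hoeffding's inequality, $\Pr[\neg E]\le e^{-q/8}$. Now apply (1) to input $D_v$.

- If $s=1$, then $\Pr[E]\ge e^{-C}/2$.
- If $s>1$, then $\Pr[\neg E]\le e^{q/16}e^{-q/8}\le e^{-1/16}$.

Each wrong position costs error at least $h/2$, so the expected average error is $\Omega(h)$. By (2), $h=\Omega(\min\{n,g_R(q/\epsilon)\})$. ∎

Corollary 6.3 follows, since $g_R(t)$ is $\infty$, $\Theta(t^2)$, and $\Theta(t)$ in its three cases.

**Proof of Proposition 6.4.** An entity owns $O(A_R)$ records of $R$ in any database. The Laplace mechanism, or the answer 0, gives the upper bound.

For the lower bound, build a first layer with $n$ records per table, in which the $i$th record references only $i$th records. Add a second layer of $n$ records to each non-DEL table. Its $i$th record references the $i$th second-layer record of each non-DEL parent table, and the $i$th record of each DEL parent table. This database is 2-sparse, and no second-layer record owns a DEL record.

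Take a path attaining $A_R$. If it has no private key, then $A_R=1$, and Lemma A.2 flips a counted bit in four moves.

Otherwise, cut the path after its last private key $f_k$. The relation $R_k$ is not DEL, since it is $R$ or the target of a public key. Apply Lemma A.3 with $w_i=\min\{\lfloor n/2\rfloor,\mu_iw_{i-1}\}$. At non-DEL levels $i<k$, use the first $w_i$ second-layer records. For $V_k$, use the second-layer ancestors of the records to be changed. Two moves then flip the bits of any $w_k=\Omega(\min\{n,A_R\})$ second-layer records of $R$.

In both cases, $O(1/\epsilon)$ moves change the count by $\Omega(\min\{n,A_R/\epsilon\})$. By (1), the two output distributions are within a constant factor of each other. One of them therefore has expected error of this order. ∎

**Proof of Theorem 7.1.** A mechanism is private for both policies exactly when it satisfies (1) for the distance that allows moves of either policy. We use this distance throughout. Let $Q$ count the negative reviews.

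*Lower bound.* For $0\le x\le n$, let $D_x$ have $n$ customers, each with one order, one item, and one review. The first $x$ reviews are negative. One $\mathcal P_1$-move deletes the first customer and item, and gives order 1 to customer 2.

Suppose orders $1,\dots,s$ have no items and $2s\le n/2$. Apply Lemma A.3 twice.

1. Under $\mathcal P_1$, take $V_1$ to be orders $1,\dots,s$. Move any review on an order $i\le2s$ to order $i+\lfloor n/2\rfloor$.
2. Orders $1,\dots,2s$ now have no reviews. Under $\mathcal P_2$, take them as $V_1$, and move their items in the same way.

These four moves double $s$, and the database after each ferry is 2-sparse. When the process stops, $n/4<s\le n/2$. Four more $\mathcal P_1$-ferries make every review positive. The final database $D^\circ$ does not depend on $x$, and
$$\operatorname{dist}(D_x,D^\circ)\le1+4(\log_2n-1)+8\le6\ln n+5.$$

Suppose the expected error is at most $\alpha$ on every $D_x$. For the multiples $x$ of $\lfloor4\alpha\rfloor+1$, the intervals $[x-2\alpha,x+2\alpha]$ are disjoint. Each has probability at least $1/2$ on input $D_x$, and hence at least $e^{-5}n^{-6\epsilon}/2$ on input $D^\circ$. There are at least $n/(4\alpha+1)$ of them. So $4\alpha+1\ge e^{-5}n^{1-6\epsilon}/2$.

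*Upper bound.* Let $D=D_0,\dots,D_t=D'$ be a sequence of moves between databases tame for both policies. For an order $o$, let $X(o)$ consist of $o$ and its customer, items, and reviews in $D$. This set is closed for both policies. Let $u_i$ count the orders whose set is not contained in all of $D_0,\dots,D_i$.

Consider the move $D^+\to_eD^-$ between $D_i$ and $D_{i+1}$. Suppose $e$ owns $o$ in $D^+$ and $X(o)\subseteq D_i$. By (O3), $D_i$ must be $D^+$, so $e$ already owned $o$ in $D$. Thus $e$ owns at most $u_i+d$ orders in $D^+$, and $|Z|\le m(u_i+d)$. Each name of $Z$ lies in at most one set $X(o)$, and $e$ lies in at most $d$. Lemma A.1(a) gives
$$u_{i+1}\le(m+1)(u_i+d).$$
At most $du_t$ reviews of $D$ are changed or missing in $D'$, and the same argument applies in reverse. Hence $\Delta:=|Q(D)-Q(D')|\le\Gamma^{\operatorname{dist}(D,D')}$ for a constant $\Gamma\ge3$.

Put $\kappa=\epsilon/(16\ln\Gamma)$ and $\beta=n^{1-\kappa}$. On a tame input, output $y\in[0,dn]$ with density proportional to
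$$\max\{e^{-|y-Q(D)|/\beta},\ n^{-2\kappa}\}.$$
The privacy loss between distinct tame inputs is at most $2\min\{\Delta/\beta,\ 2\kappa\ln n\}$.

- If $\Delta\le\sqrt n$, the loss is at most $2n^{\kappa-1/2}\le\epsilon/2$ for large $n$.
- If $\Delta>\sqrt n$, then $\operatorname{dist}\ge\ln n/(2\ln\Gamma)$, so the loss is at most $4\kappa\ln n\le(\epsilon/2)\operatorname{dist}$.

Fact 3.2 extends this mechanism to one that is $\epsilon$-DP for both policies. The unnormalized density has mass $\Omega(\beta)$. Its first absolute moment about $Q(D)$ is at most $2\beta^2+(dn)^2n^{-2\kappa}=O(\beta^2)$. The expected error is therefore $O(n^{1-\kappa})$. ∎

### A.3 The Strict Reading of Neighbors

Read literally, Definition 5.1 of [1] requires every owned REP record to change. Assume that $R^\star$ is not PUB, and that each REP relation other than the PUB ones has a private ordinary attribute with at least three values.

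A move $D\to_eD'$ can then be replaced by three strict moves $D\to_eE\leftarrow_eF\to_eD'$. Here $E$ is $D'$ and $F$ is $D$, except in that attribute of the owned records. For each such record, choose its value in $E$ to differ from that in $D$. Choose its value in $F$ to differ from those in $E$ and $D'$.

Distances thus grow by a factor of at most three. All results carry over, with $18$ in place of $6$ in Theorem 7.1.
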